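\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lm}{L_{\max}}

\title{Near-Optimality of Rate-Distortion Attacks on Reinforcement Learning:\\ A Budget-Aware Fano Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rate-distortion attack poisons reinforcement learning (RL) by replacing the transition kernel with a random one that reveals as little about the true kernel as the budget allows. Lu, Lai and Xu bounded the resulting regret from below by Fano's inequality, for deterministic policies and under a gap assumption. We prove a lower bound that uses the cost of the attack together with its mutual information. It needs no gap, and it holds against victims that randomize and keep learning after deployment. It contains the earlier bound and the best possible bound based on mutual information alone, and it can be positive when both vanish. For metric costs, it shows that the rate-distortion attack, which never looks at the rewards, is competitive with attacks designed for them. Under the gap assumption we determine the worst-case fraction of the optimal regret that the attack achieves, including its leading constant. This fraction is $(1+o(1))\ln T/T$, for an explicit parameter $T$ that is logarithmic in the number of kernels.
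\end{abstract}

\section{Introduction}
RL agents are often trained in environments that an opponent can alter, and small changes to the training dynamics can control what they learn \cite{rakhsha}. A guarantee about such poisoning is most informative when it holds against a victim that knows the attack. Lu, Lai and Xu \cite{llx} gave a guarantee of this kind. In their model the true kernel $X$ of a Markov decision process (MDP) is one of $M$ candidates, and the victim trains on a random false kernel $Y$. The \emph{rate-distortion attack} minimizes $I(X;Y)$ subject to a budget $B$ on the expected cost. Suppose that the candidates have distinct optimal policies and that every suboptimal deterministic policy loses more than $\epsilon$. Their main result \cite[Theorem 3.1]{llx} is that the regret $R$ satisfies
\begin{equation}\label{eq:llx}
R\ge \epsilon P_e,\qquad h(P_e)+P_e\ln M\ge H(X)-I(X;Y),
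\end{equation}
where $P_e$ is the least error probability of decoding $X$ from $Y$, and $h$ is the binary entropy.

However, the assumption fails as soon as two kernels share an optimal policy. Even when it holds, a victim that randomizes can violate $R\ge\epsilon P_e$ (Theorem \ref{thm:cube}). The bound also does not tell us whether minimizing mutual information is a good way to maximize regret. In \cite{llx} the two objectives are compared numerically, on an example with two kernels.

A sharper form of Fano's inequality would not settle this question. Consider a machine with many uncertain components, of which only one affects the reward. An attack of moderate budget leaks many bits in total, while one well-chosen bit would let the victim act optimally. So no positive regret follows from the value of $I(X;Y)$. Yet the rate-distortion attack does cause regret, because it blurs every component. To detect this, a bound has to use the fact that the leakage is small \emph{for the cost that was paid}.

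In this paper, we prove such a bound (Theorem \ref{thm:main}). It holds for every attack, cost function and policy class. It has a parameter $\beta\ge0$, and the case $\beta=0$ already contains the regret bound \eqref{eq:llx}. For the rate-distortion attack with a metric cost, we obtain the following results.
\begin{itemize}
\item With no gap assumption, and for all rewards at once, the attack causes at least $e^{-2}$ times the regret of any attack that moves each kernel by at most $B/\ln M$. For a norm cost, $\ln M$ can be replaced by a constant times the dimension (Theorem \ref{thm:gapfree}). No attack that ignores the rewards can improve this scaling (Theorem \ref{thm:cube}).
\item Fano's inequality can be replaced by an explicit two-sided estimate of $P_e$ with absolute constants (Theorem \ref{thm:pe}).
\item Under the gap assumption, let $R^*(B)$ be the largest regret achievable with the same budget, and let $\Lm$ be the largest loss. Then
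\[
R\ \ge\ \frac{\ln T-\ln\ln T-\frac12}{T}\,R^*(B),\qquad T=\frac{2\Lm}{\epsilon}\ln\frac{4M\Lm}{R^*(B)},
\]
and this is optimal up to a factor $1+o(1)$ (Theorems \ref{thm:ratio} and \ref{thm:tight}).
\end{itemize}
We also find the sharp form of $R\ge\epsilon P_e$ for arbitrary victims (Theorem \ref{thm:sep}).

\textbf{Related works}: To our knowledge, \eqref{eq:llx} is the only earlier regret bound stated for this attack. Our results are connected to two other lines of work.

(1) \textbf{Lower bounds on Bayes risk.} Fano's inequality has been extended to general priors and losses \cite{cgz,xr,gms}. The best bound in terms of mutual information is the distortion-rate function of the loss \cite{berger}, which is applied to Bayesian learning in \cite{hafez}. Our theorem contains this best bound and improves on it by unbounded factors (Section \ref{sec:examples}). The interactive Fano method \cite{chen} and its recent extension to bounded transforms of the loss \cite{bongole} compare the data with a reference law that is independent of the model. We also change measure and transform the loss, but our reference law depends on the model through the cost. Bounds based on other information measures \cite{cgz,esposito} involve quantities that the attacker does not optimize, and we do not compare with them.

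(2) \textbf{Obfuscation under a distortion budget.} For a known loss, the optimal obfuscation solves a linear program \cite{shokri}. The exponential form of the rate-distortion channel is classical \cite{berger}. Mir \cite{mir} observed that this form gives differential privacy. Oya, Troncoso and P\'erez-Gonz\'alez \cite{oya} proved the metric version, and inequality \eqref{eq:dp} below is their argument for a general cost. They also showed that optimally remapped mechanisms maximize the adversary's error when the loss \emph{equals} the cost. In our setting the loss is unrelated to the cost. Our use of \eqref{eq:dp} follows the idea of coupling lower bounds for private estimation \cite{asz}. We are not aware of an earlier version of Theorem \ref{thm:main} or of the sharp ratio.

\section{Problem Formulation}
We consider an MDP $(\mathcal S,\mathcal A,X,r,\gamma)$ with $S$ states, $A$ actions, rewards $r(s,a,s')\in[0,1]$ and discount factor $\gamma\in[0,1)$. Terminal states are allowed. They are absorbing, have one action and give no further reward. All true and false kernels lie in a finite set $\Omega$. The true kernel $X$ has a prior $p$, whose support $\Omega_0\subseteq\Omega$ has size $M\ge2$. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy.

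The victim uses a policy class $\Pi$ that contains the deterministic stationary policies. The class may contain randomized and history-dependent policies, and hence algorithms that go on learning in the true environment. The loss of $\pi$ under kernel $x$ is
\[
L(x,\pi)=\|V_x^*-V_x^\pi\|_\infty,\qquad \Lm=\sup_{x\in\Omega_0,\ \pi\in\Pi}L(x,\pi)\le\frac1{1-\gamma}.
\]
Let $\Delta_x(s,a)=V_x^*(s)-Q_x^*(s,a)$, and let $\pi_0(\cdot|s)$ be the law of the first action of $\pi$ from state $s$. No continuation after the first action is better than an optimal one, so
\begin{equation}\label{eq:first}
L(x,\pi)\ge\sum_a\pi_0(a|s)\Delta_x(s,a)\qquad\text{for every } s.
\end{equation}

\textbf{Attack setting.} An attack is a channel $W(y|x)$ from $\Omega_0$ to $\Omega$, with output $Y$. Changing $x$ to $y$ costs $C(x,y)\in[0,\infty)$, where $C(x,x)=0$. The victim knows $p$ and $W$ and observes $Y$ exactly.

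\textbf{Definition:} (Regret) The regret of an attack is
\[
R=R(W)=\inf_{\sigma:\Omega\to\Pi}\E\,L(X,\sigma(Y)).
\]
For deterministic stationary policies this is the regret of \cite{llx}. Randomizing $\sigma$ does not lower the infimum. A lower bound on $R$ therefore applies to every model-based or model-free learner whose training data are generated from $Y$.

We use two benchmarks, in both of which the attacker may exploit $r$, $\gamma$ and $\Pi$:
\[
R^*(B)=\sup\{R(W):\E\,C(X,Y)\le B\},\qquad R^\circ(\rho)=\sup\{R(W):C(X,Y)\le\rho\text{ a.s.}\}.
\]

\textbf{Rate-distortion attack.} Let
\[
I^*(B)=\min\{I(X;Y):\E\,C(X,Y)\le B\},\qquad F(\beta)=\min_W\,[I(X;Y)+\beta\,\E\,C(X,Y)].
\]
A rate-distortion attack is any minimizer in the definition of $I^*(B)$. The \emph{excess} of an arbitrary attack is
\[
\delta_\beta=I(X;Y)+\beta\,\E\,C(X,Y)-F(\beta)\ge0.
\]
The function $I^*$ is convex and nonincreasing. For $B>0$ we can thus fix a slope $\beta_B\ge0$ such that $I^*(b)+\beta_Bb\ge I^*(B)+\beta_BB$ for all $b\ge0$. Since $I^*(0)\le H(X)$, it follows that
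\begin{equation}\label{eq:slope}
F(\beta_B)=I^*(B)+\beta_BB,\qquad \beta_BB\le H(X)-I^*(B).
\end{equation}
In particular $\delta_0=I(X;Y)$, whereas $\delta_{\beta_B}\le I(X;Y)-I^*(B)$ for every attack within budget $B$.

\textbf{Definition:} (Gap and separation) The \emph{gap assumption} holds with constant $\epsilon>0$ if the kernels $x\in\Omega_0$ have pairwise distinct optimal deterministic stationary policies $\pi_x^*$, and $L(x,\pi)\ge\epsilon$ for every deterministic stationary $\pi\ne\pi_x^*$. The class $\Pi$ is \emph{$\epsilon$-separated} if each $\pi\in\Pi$ has $L(x,\pi)<\epsilon$ for at most one $x\in\Omega_0$.

The gap assumption is the hypothesis of \cite{llx}, with a weak inequality. It makes the deterministic stationary class $\epsilon$-separated. We use these conditions only where we say so.

\section{Budget-aware lower bound on the regret}
The bound compares the given attack with a second random perturbation, which we are free to choose. The size of that perturbation is measured by
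\[
d(x,z)=\max_{y\in\Omega}[C(x,y)-C(z,y)]+\max_{y\in\Omega}[C(z,y)-C(x,y)]\ge0.
\]
If $C$ is a metric, then $d=2C$.

\begin{theorem}\label{thm:main}
Let $\beta\ge0$ and $\theta>0$. Let $(X',Z)$ be any random pair in $\Omega_0\times\Omega$ such that the law $\mu$ of $X'$ is positive on $\Omega_0$, and put
\[
\Psi=\inf_{\tau:\Omega\to\Pi}\E\Big[e^{-\beta d(X',Z)}\big(1-e^{-\theta L(X',\tau(Z))}\big)\Big].
\]
Then every attack satisfies
\[
\theta R\ \ge\ \ln\frac1{1-\Psi}-D(p\|\mu)-\delta_\beta .
\]
\end{theorem}

\begin{proof}
For a distribution $q$ on $\Omega$ and for all $x,y\in\Omega$, define
\[
N_q(x)=\sum_yq(y)e^{-\beta C(x,y)},\qquad G_q(y|x)=\frac{q(y)e^{-\beta C(x,y)}}{N_q(x)}.
\]
We first show that the attack is close to a channel of this form. If $\tilde Y$ is the output of $G_q$ on input $X$, then
\begin{equation}\label{eq:Nq}
-\E\ln N_q(X)=\E\ln\frac{G_q(\tilde Y|X)}{q(\tilde Y)}+\beta\,\E\,C(X,\tilde Y)\ge I(X;\tilde Y)+\beta\,\E\,C(X,\tilde Y)\ge F(\beta).
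\end{equation}
Now let $q$ be the law of $Y$ and let $G=G_q$. Write $pW$ for the joint law $p(x)W(y|x)$, and similarly for other priors and channels. By \eqref{eq:Nq},
\begin{equation}\label{eq:close}
D(pW\|pG)=I(X;Y)+\beta\,\E\,C(X,Y)+\E\ln N_q(X)\le\delta_\beta .
\end{equation}
Hence $D(pW\|\mu G)\le D(p\|\mu)+\delta_\beta$.

Next we show that no defense does well against $G$, whatever $q$ is. Let $u$ and $v$ be the two maxima in the definition of $d(x,z)$. Then $e^{-\beta C(x,y)}\ge e^{-\beta u}e^{-\beta C(z,y)}$ and $N_q(x)\le e^{\beta v}N_q(z)$, so
\begin{equation}\label{eq:dp}
G(y|x)\ge e^{-\beta d(x,z)}G(y|z)\qquad\text{for all }x,y,z\in\Omega .
\end{equation}
Fix a defense $\sigma$. Let $\nu$ be the law of $(X',Z)$, and let $\ell=1-e^{-\theta L}\ge0$. Then
\begin{align*}
\E_{\mu G}\,\ell(X,\sigma(Y))&=\sum_{x,z}\nu(x,z)\sum_yG(y|x)\,\ell(x,\sigma(y))\\
&\ge\sum_z\sum_yG(y|z)\sum_x\nu(x,z)e^{-\beta d(x,z)}\ell(x,\sigma(y))\\
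&\ge\sum_z\inf_{\pi\in\Pi}\sum_x\nu(x,z)e^{-\beta d(x,z)}\ell(x,\pi)=\Psi .
\end{align*}

To pass from $\mu G$ back to $pW$, we use a standard inequality \cite{pw}.
\begin{theorem}[Donsker--Varadhan]
For distributions $P,P'$ and a real function $f$ on a finite set, $\E_Pf\le D(P\|P')+\ln\E_{P'}e^f$.
\end{theorem}
Taking $P=pW$, $P'=\mu G$ and $f(x,y)=-\theta L(x,\sigma(y))$ gives
\[
-\theta\,\E\,L(X,\sigma(Y))\le D(p\|\mu)+\delta_\beta+\ln(1-\Psi).
\]
Since $\sigma$ was arbitrary, the theorem follows.
\end{proof}

The earlier bounds correspond to $\beta=0$ and constant $Z$. In that case the theorem reads
\begin{equation}\label{eq:zero}
\theta R\ge-\ln\sup_{\pi\in\Pi}\E_\mu e^{-\theta L(X',\pi)}-D(p\|\mu)-I(X;Y).
\end{equation}

\textbf{Recovering the bound of Lu, Lai and Xu.} Let $\Pi$ be $\epsilon$-separated and let $\mu$ be uniform. Then \eqref{eq:zero} gives
\begin{equation}\label{eq:fano}
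H(X|Y)\le\theta R+\ln\big(1+(M-1)e^{-\theta\epsilon}\big)\qquad\text{for all }\theta>0 .
\end{equation}
Put $u=R/\epsilon$. If $u<1-1/M$, choose $e^{-\theta\epsilon}=u/((M-1)(1-u))$, or let $\theta\to\infty$ when $u=0$. We find that either $u\ge1-1/M$ or $h(u)+u\ln(M-1)\ge H(X|Y)$. This implies the lower bound on $R$ obtained by eliminating $P_e$ from \eqref{eq:llx}.

\textbf{Recovering every bound based on mutual information alone.} Let $\mathsf D(i)$ be the infimum of the regret over all channels, with any finite output alphabet, whose mutual information is at most $i$. A lower bound that uses only the MDP, the prior and the fact that $I(X;Y)\le i$ cannot exceed $\mathsf D(i)$.

For finite $\Pi$, optimizing \eqref{eq:zero} reaches this value. We use the dual formula for the rate-distortion function \cite[Section 2.5]{berger}: for $t>0$,
\[
\min\{I(X;\hat\pi):\E\,L(X,\hat\pi)\le t\}=\sup\,[\E\ln\phi(X)-\theta t].
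\]
The minimum is over random policies $\hat\pi\in\Pi$. The supremum is over $\theta\ge0$ and $\phi>0$ such that $\E[\phi(X)e^{-\theta L(X,\pi)}]\le1$ for all $\pi$. If $0<t<\mathsf D(i)$, the left side exceeds $i$. Some feasible pair then has $\E\ln\phi(X)-\theta t>i$, and Jensen's inequality forces $\theta>0$. With $\mu$ proportional to $p\phi$, inequality \eqref{eq:zero} gives $\theta R\ge\E\ln\phi(X)-i>\theta t$.

\section{Regret of the rate-distortion attack without a gap}
In this section and the next, $C$ is a metric, $B>0$ and $\beta=\beta_B$. We first recall the classical optimality conditions \cite{berger}, with a short derivation.

\begin{lemma}\label{lem:kkt}
Let $W$ be a rate-distortion attack with output law $q$, and put $\lambda(x)=p(x)/N_q(x)$. Then $W=G_q$ on $\Omega_0$ and $\beta\,\E\,C(X,Y)=\beta B$. If $q(y)>0$, the posterior is $P(x|y)=\lambda(x)e^{-\beta C(x,y)}$. Moreover,
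\begin{equation}\label{eq:kkt}
\sum_x\lambda(x)e^{-\beta C(x,y)}\le1\qquad\text{for every }y\in\Omega ,
\end{equation}
and in particular $\lambda\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:slope}, $0\le\delta_\beta=\beta(\E\,C(X,Y)-B)\le0$. So both sides of \eqref{eq:close} vanish, which gives $W=G_q$, the formula for the posterior, and $-\E\ln N_q(X)=F(\beta)$. By \eqref{eq:Nq}, $q$ then maximizes $q'\mapsto\E\ln N_{q'}(X)$. The derivative of this function toward the point mass at $y$ is nonpositive, which is \eqref{eq:kkt}. Taking $y=x$ gives $\lambda(x)\le1$.
\end{proof}

\begin{theorem}\label{thm:gapfree}
Let $R$ be the regret of a rate-distortion attack with budget $B$, for any rewards, discount factor and policy class. Let $K=H(X|Y)$ or $K=\ln M$. If $\Omega$ lies in a $k$-dimensional affine space and $C(x,y)=\|x-y\|$ for some norm, we may also take $K=2k\ln5$. Then:
\begin{enumerate}
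\item[(a)] For every $\rho\ge0$, we have $R\ge e^{-2K\rho/B}R^\circ(\rho)$.
\item[(b)] If $R^*(B)>0$, then $R\ge R^*(B)\exp\big(-2K\Lm/R^*(B)\big)$.
\item[(c)] If $U_1,U_2,\dots\subseteq\Omega_0$ are disjoint and each lies in a ball of radius $\rho$ centered in $\Omega$, then
\[
R\ge e^{-2K\rho/B}\sum_i\max_s\min_a\sum_{x\in U_i}p(x)\Delta_x(s,a).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin by showing that $\beta B\le K$. For the first two choices of $K$ this follows from \eqref{eq:slope}. For the third, assume $\beta>0$. Let $v$ be a point of the affine space, and let $y_v$ be a nearest point of $\Omega$. Every $x\in\Omega$ has $\|x-y_v\|\le2\|x-v\|$, so \eqref{eq:kkt} gives
\[
\sum_x\lambda(x)e^{-2\beta\|x-v\|}\le1 .
\]
Fix $y\in\Omega$, multiply by $e^{-\beta\|v-y\|/2}$ and integrate over $v$. Put $J=\int_{\mathbb R^k}e^{-\beta\|w\|/2}dw$. Using $\|v-y\|\le\|v-x\|+\|x-y\|$ and then rescaling, we get
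\[
J\ge\sum_x\lambda(x)e^{-\beta\|x-y\|/2}\int e^{-5\beta\|x-v\|/2}dv=5^{-k}J\sum_x\lambda(x)e^{-\beta\|x-y\|/2}.
\]
The joint law of $(X,Y)$ is $q(y)\lambda(x)e^{-\beta\|x-y\|}$. Averaging over $y\sim q$ therefore gives $\E\,e^{\beta C(X,Y)/2}\le5^k$. By Jensen's inequality, $\beta B=\beta\,\E\,C(X,Y)\le2k\ln5$.

Now let $W'$ be any other attack, with output $Z$, and let $\sigma$ be a defense against the rate-distortion attack. Define
\[
g(x,z)=\sum_yG_q(y|z)L(x,\sigma(y))\in[0,\Lm],\qquad m=\E\,g(X,Z).
\]
The number $m$ is the loss of a randomized defense against $W'$, which passes $Z$ through $G_q$ and then applies $\sigma$. Thus $m\ge R(W')$. By Lemma \ref{lem:kkt} and \eqref{eq:dp},
\begin{equation}\label{eq:transfer}
\E\,L(X,\sigma(Y))\ge\E\big[e^{-2\beta C(X,Z)}g(X,Z)\big].
\end{equation}
If $C(X,Z)\le\rho$ almost surely, the right side is at least $e^{-2K\rho/B}R(W')$. This proves (a).

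For (b), suppose that $\E\,C(X,Z)\le B$ and $R(W')>0$. Apply Jensen's inequality to the law of $(X,Z)$ reweighted by $g/m$. The right side of \eqref{eq:transfer} is then at least
\[
m\exp\Big(-\frac{2\beta}{m}\E[C(X,Z)g(X,Z)]\Big)\ge m\exp\Big(-\frac{2K\Lm}{m}\Big).
\]
The last expression is continuous and increasing in $m$. We replace $m$ by $R(W')$ and take the supremum over $W'$.

For (c), let $W'$ send each $U_i$ to the center of its ball and leave all other kernels unchanged. Then
\[
R^\circ(\rho)\ge R(W')\ge\sum_i\inf_{\pi\in\Pi}\sum_{x\in U_i}p(x)L(x,\pi).
\]
The claim follows from \eqref{eq:first} and (a).
\end{proof}

We can always take $k\le SA(S-1)$, so for norm costs the bounds do not deteriorate as the number of kernels grows. Part (c) can be evaluated without solving the rate-distortion problem. With $U_1=\Omega_0$, it also shows exactly when the attack succeeds: at every positive budget, $R>0$ if and only if no single policy is optimal for all kernels in $\Omega_0$.

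\section{Regret of the rate-distortion attack with a gap}
We now return to the setting of \cite{llx}. Our first result extends the first inequality in \eqref{eq:llx} to arbitrary victims.

\begin{theorem}\label{thm:sep}
If $\Pi$ is $\epsilon$-separated, then every attack has $R\ge\epsilon P_e$. If the gap assumption holds with constant $\epsilon$, then every policy class is $\frac{1-\gamma}2\epsilon$-separated, and so $R\ge\frac{1-\gamma}2\epsilon P_e$.
\end{theorem}

\begin{proof}
Given a defense $\sigma$, decode $Y$ as the kernel $x$ with $L(x,\sigma(Y))<\epsilon$, or arbitrarily if there is none. Whenever this decoder errs, the loss is at least $\epsilon$. This proves the first claim.

For the second, let $a\ne\pi_x^*(s)$, and let $\pi'$ agree with $\pi^*_x$ except that $\pi'(s)=a$. If $P'$ is the transition matrix of $\pi'$ under $x$, then $V_x^*-V_x^{\pi'}=(\mathrm{Id}-\gamma P')^{-1}\Delta_x(\cdot,\pi'(\cdot))$. Hence $\epsilon\le L(x,\pi')\le\Delta_x(s,a)/(1-\gamma)$. By \eqref{eq:first}, every policy satisfies
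\[
L(x,\pi)\ge(1-\gamma)\epsilon\,\big(1-\pi_0(\pi_x^*(s)|s)\big).
\]
For $x\ne x'$, choose $s$ with $\pi_x^*(s)\ne\pi_{x'}^*(s)$. One of these two actions has probability at most $1/2$ under $\pi_0(\cdot|s)$. So one of $L(x,\pi)$ and $L(x',\pi)$ is at least $(1-\gamma)\epsilon/2$.
\end{proof}

Next we replace the second inequality in \eqref{eq:llx} by a two-sided estimate with no factor $\ln M$. It involves the prior mass of the kernels that have enough prior mass nearby:
\[
\Phi(t)=\sum_{x\in\Omega_0}\min\{p(x),n_t(x)\},\qquad n_t(x)=\sum_{x'\ne x}p(x')e^{-tC(x,x')}.
\]

\begin{theorem}\label{thm:pe}
Every rate-distortion attack satisfies $\frac14\Phi(\beta)\le P_e\le2\Phi(\beta/2)$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:kkt} gives $P(x|y)\le\lambda(x)$, so
\[
1-2P_e\le\big(\E\max_xP(x|Y)\big)^2\le\E\sum_xP(x|Y)^2\le\E\,\lambda(X).
\]
Inequality \eqref{eq:kkt} at $y=x'$ says that $1-\lambda(x')\ge\sum_{x\ne x'}\lambda(x)e^{-\beta C(x,x')}$. Averaging over $x'\sim p$ gives $\E[1-\lambda(X)]\ge\sum_x\lambda(x)n_\beta(x)$. Since $0\le\lambda\le1$,
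\[
4P_e\ge2\,\E[1-\lambda(X)]\ge\sum_x\big[(1-\lambda(x))p(x)+\lambda(x)n_\beta(x)\big]\ge\Phi(\beta).
\]

For the upper bound, draw $\hat X$ from the posterior, independently of $X$ given $Y$. Let $\mathcal E$ be the event that $X\ne\hat X$ and $C(X,Y)\ge C(\hat X,Y)$. By symmetry, $P_e\le\Pr(X\ne\hat X)\le2\Pr(\mathcal E)$. Every outcome $(x,\hat x,y)$ in $\mathcal E$ has $C(x,y)\ge C(x,\hat x)/2$, and hence $P(x|y)\le e^{-\beta C(x,\hat x)/2}$. Summing against the law of $(\hat X,Y)$ gives $\Pr(\mathcal E,X=x)\le n_{\beta/2}(x)$. This probability is also at most $p(x)$, so $\Pr(\mathcal E)\le\Phi(\beta/2)$.
\end{proof}

Finally, we compare the attack with the best attack of the same budget. Inequality \eqref{eq:fano} is strong when $H(X|Y)$ is large, and Theorem \ref{thm:gapfree}(b) is strong when it is small. Together they give the sharp ratio.

\begin{theorem}\label{thm:ratio}
Suppose that $\Pi$ is $\epsilon$-separated and $R^*=R^*(B)>0$. Then every rate-distortion attack with budget $B$ satisfies
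\[
\frac{\ln T-\ln\ln T-\frac12}{T}\,R^*\le R\le R^*,\qquad\text{where }T=\frac{2\Lm}{\epsilon}\ln\frac{4M\Lm}{R^*}.
\]
\end{theorem}

\begin{proof}
The upper bound holds by the definition of $R^*$. Since $M\ge2$, separation implies $\Lm\ge\epsilon$. Also $R^*\le\Lm$, so $T\ge2\ln8>e$. Taking $\theta=T/(2\Lm)$ in \eqref{eq:fano} gives
\[
H(X|Y)\le\theta R+Me^{-\theta\epsilon}=\frac{TR}{2\Lm}+\frac{R^*}{4\Lm}.
\]
Put $t=R/R^*$. Theorem \ref{thm:gapfree}(b) with $K=H(X|Y)$ shows that $t>0$ and
\[
\ln\frac1t\le\frac{2\Lm H(X|Y)}{R^*}\le Tt+\frac12 .
\]
If $t>\ln T/T$, we are done. Otherwise $Tt\ge\ln(1/t)-\frac12\ge\ln T-\ln\ln T-\frac12$.
\end{proof}

For comparison, combining \eqref{eq:llx} with the Hellman--Raviv inequality $H(X|Y)\ge(2\ln2)P_e$ \cite{hr} yields a ratio of order $1/T$. The next section shows that $\ln T/T$ is the true answer.

\section{Tightness of the bounds}
\begin{theorem}\label{thm:tight}
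Let $m\to\infty$ and $1\le\kappa=\kappa_m\le m^{1/3}$, and let $\Pi$ be the deterministic stationary class. There are instances with a metric cost and $M=(1+o(1))m$ that satisfy the gap assumption with $\Lm/\epsilon=\kappa$, and in which every rate-distortion attack has
\[
R\le(1+o(1))\frac{\ln T}{T}R^*(B).
\]
\end{theorem}

\begin{proof}
We build a small group of kernels for which mistakes cause a large loss, and a large group that attracts most of the budget. Put
\[
n=\lceil\ln\ln m\rceil,\qquad c=\frac{2\ln m}{\ln(n\kappa\ln m)}.
\]
For large $m$ we have $c\ge5$ and $n<\frac14\ln m$. Let $\Omega_0=\{u_1,\dots,u_n,v_1,\dots,v_m\}$ and $\Omega=\Omega_0\cup\{o\}$, with $p(u_i)=1/(2n)$ and $p(v_j)=1/(2m)$. Set $C(o,u_i)=1$ and $C(u_i,u_{i'})=2$ for $i\ne i'$, and let all other distinct pairs have distance $c$. This is a metric. The budget is $B=1/2$.

The MDP has one nonterminal state, whose actions are indexed by $\Omega_0$. It has three terminal states, which pay $1$, $1/\kappa$ and $0$ on entry. Under kernel $u_i$, action $u_i$ leads to the first of them. Under kernel $v_j$, action $v_j$ leads to the second. Every other action, including every action under $o$, leads to the third. The gap assumption holds with $\epsilon=1/\kappa$, and $\Lm=1$.

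Sending every $u_i$ to $o$ costs $1/2$, so $\frac12(1-\frac1n)\le R^*(B)\le1$. Consequently
\[
T=(2+o(1))\kappa\ln m,\qquad\ln T=(1+o(1))\ln(n\kappa\ln m).
\]

Now consider a rate-distortion attack. The budget implies
\begin{equation}\label{eq:cloud}
\Pr\big(X\in\{v_1,\dots,v_m\},\ Y\ne X\big)\le\frac1{2c}.
\end{equation}
Let $w=e^{-\beta c}$. By Lemma \ref{lem:kkt}, $W(v_j|v_j)=f(q(v_j))$, where $f(t)=t/(w+(1-w)t)$ is increasing and concave. Therefore
\[
1-\frac1c\le\frac1m\sum_jf(q(v_j))\le f(1/m)=\frac1{1+(m-1)w}.
\]
It follows that $(m-1)w\le1/(c-1)\le1/4$, so $mw\le1/2$. Thus $\beta\ge(\ln m)/c$, which means that $e^{-2\beta}\le1/(n\kappa\ln m)$.

Since $\lambda\le1$, we have $\sum_x\lambda(x)e^{-\beta C(x,o)}\le ne^{-\beta}+mw<1$. A posterior sums to one, so the attack never outputs $o$. Any other output $y$ is at distance at least $2$ from each $u_i\ne y$. These kernels together have posterior probability at most $ne^{-2\beta}\le1/(\kappa\ln m)$. Let the victim play action $Y$. Using \eqref{eq:cloud}, we obtain
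\[
R\le\frac1{\kappa\ln m}+\frac1{2c\kappa}=(1+o(1))\frac{\ln(n\kappa\ln m)}{4\kappa\ln m}=(1+o(1))\frac{\ln T}{2T}.
\]
Dividing by $R^*(B)\ge\frac12-o(1)$ completes the proof.
\end{proof}

It follows that the constant $2$ in Theorem \ref{thm:gapfree}(b), with $K=H(X|Y)$, is optimal. A smaller constant would improve Theorem \ref{thm:ratio} by a constant factor.

The remaining examples use the \emph{cube MDP}. It has states $1,\dots,n$ with actions $0$ and $1$, and two terminal states. The kernels are indexed by $x\in\{0,1\}^n$. In state $i$, action $x_i$ leads to the first terminal state with reward $w_i\in[0,1]$, and the other action leads to the second with reward $0$. The prior is uniform. The cost is the Hamming distance, which is a norm cost with $k=n=\log_2M$. Here $L(x,\pi)=\max_iw_i\,\pi_0(1-x_i|i)$.

\begin{theorem}\label{thm:cube}
(a) In the cube MDP, suppose that one attack has $R\ge\alpha R^\circ(1)$ for every reward vector $w$. Then its expected cost is at least $\alpha n/2$. Hence the dependence on $\ln M$ and on $k$ in Theorem \ref{thm:gapfree}(a) is optimal, up to a constant, among all attacks that do not depend on the rewards.

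(b) For every $\gamma$, the constant $(1-\gamma)/2$ in Theorem \ref{thm:sep} is optimal. The inequality $R\ge\epsilon P_e$ can fail under the gap assumption even for stationary randomized policies.
\end{theorem}

\begin{proof}
(a) Let $w$ be the $i$th unit vector. The attack that sets coordinate $i$ to $0$ shows that $R^\circ(1)\ge1/2$. Against the given attack, playing $Y_i$ in state $i$ has regret $\Pr(Y_i\ne X_i)$. So $\Pr(Y_i\ne X_i)\ge\alpha/2$, and we sum over $i$.

(b) Take all $w_i=1$, and modify the cube so that the wrong action leaves the state unchanged, with reward $0$. The gap assumption holds with $\epsilon=1$. An attack with constant output has $P_e=1-2^{-n}$. The policy that tries a uniformly random action and then the other action has loss $(1-\gamma)/2$ under every kernel. Letting $n\to\infty$ proves optimality. The stationary uniform policy has value $1/(2-\gamma)$ and loss $(1-\gamma)/(2-\gamma)\le1/2$, which is less than $\epsilon P_e$ for $n\ge2$.
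\end{proof}

\section{Numerical Examples}\label{sec:examples}
We compare our bounds with $\mathsf D(I^*(B))$, the best possible bound based on mutual information alone. For the cube MDP with $0<B<n/2$, we have $I^*(B)=n(\ln2-h(B/n))$ and $e^{-\beta_B}=B/(n-B)$. Flipping each coordinate independently with probability $B/n$ is a rate-distortion attack \cite{berger}.

\subsection*{One important state}
Take $n\ge6$, $B=n/4$, $w_1=1$ and $w_i=\epsilon$ for $i\ge2$. The gap assumption holds with constant $\epsilon$. We have $I^*(B)\ge\ln2$, and revealing only $X_1$ leaves regret at most $\epsilon$. So $\mathsf D(I^*(B))\le\epsilon$.

Apply Theorem \ref{thm:main} with $\beta=\beta_B=\ln3$, $\theta=1$ and $\mu=p$, and let $Z$ be $X'$ with its first coordinate set to $0$. Then $e^{-\beta d}\ge1/9$ and $1-e^{-L}\ge(1-1/e)L$, and every defense based on $Z$ has expected loss at least $1/2$. Thus $\Psi\ge(1-1/e)/18>1/29$, and every attack within the budget satisfies
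\[
R\ge\frac1{29}-\big(I(X;Y)-I^*(B)\big).
\]
This bound holds for all $\epsilon$ and against every policy class. The actual regret of the coordinate-flipping attack lies between $1/4$ and $1/4+\epsilon$.

\subsection*{Equal gaps and a small budget}
Take $n\ge3$, $B=1$, all $w_i=1$, and deterministic stationary policies. The channel that erases $X$ with probability $h(1/n)/\ln2$ has mutual information $I^*(B)$. Hence $\mathsf D(I^*(B))\le h(1/n)/\ln2$, which tends to $0$. On the other hand,
\[
n_{\beta_B}(x)=p(x)\Big[\Big(1+\frac1{n-1}\Big)^n-1\Big]\ge p(x),
\]
so $\Phi(\beta_B)=1$. Theorems \ref{thm:sep} and \ref{thm:pe} give $R\ge1/4$ for every $n\ge3$.

\subsection*{An uncertain success probability}
Consider one nonterminal state with two actions, each of which ends the episode. They reach a terminal state paying $1$ with probabilities $1/2$ and $1/2+x$, and otherwise pay $0$. Let $X$ be uniform on $\Omega=\{j/(2m):|j|\le m\}$, and let $C(x,y)=|x-y|$. Fix $0<B<1/(4e)$ and let $m\to\infty$. There are only two deterministic policies, so \eqref{eq:llx} does not apply.

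The identity in \eqref{eq:close} with $\beta=1/B$, followed by Jensen's inequality, gives
\[
I^*(B)\ge-1-\ln\max_y\E\,e^{-|X-y|/B}\ge\ln\frac1{2eB}-o(1).
\]
This exceeds $\ln2$ for large $m$. One bit identifies an optimal action, so $\mathsf D(I^*(B))=0$.

Now apply Theorem \ref{thm:gapfree}(c) with $K=2\ln5$, $\rho=B/K$ and $U_1=\{x:|x|\le\rho\}$. For either action, the inner sum tends to $\rho^2/2$. Since $2e^2K^2<154$, we get $R\ge B^2/154$ for all large $m$.

\section{Conclusion}
We proved a regret lower bound that depends on how far the mutual information of an attack exceeds the minimum for its cost. It extends the bound of Lu, Lai and Xu to arbitrary victims and to kernels without a gap, and it certifies regret that mutual information alone cannot. Under their assumption and with a metric cost, minimizing mutual information achieves a fraction $(1+o(1))\ln T/T$ of the optimal regret in the worst case.

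Our results concern finite sets of kernels, and the leading constant in the ratio is shown to be sharp only for deterministic policies. For unrestricted victims, Theorem \ref{thm:sep} multiplies $T$ by a factor $2/(1-\gamma)$, and we do not know whether the ratio must pay this factor. Determining the sharp ratio for costs that are not metrics also remains open.

\end{document}
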